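\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{sgr}{Algorithm SGR}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Iin}{\mathcal I_{\mathrm{in}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Local Error Bound\\ for Spectral Gradient Reweighting}
\author{Claude}
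\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral gradient reweighting (SGR) protects the generalized method of moments against adversarial outliers. Zhang and Singer, who introduced it, proved a local finite-sample bound on the parameter error, using a spectral game, two regret theorems and an inlier--outlier decomposition of the covariance matrix. We give a short, self-contained proof for the same algorithm, with the same hypotheses and constants. First, SGR forms its density matrix after seeing the current weights, so Jensen's inequality can replace the matrix regret theorem, and the inner loop reduces to one telescoping sum. Second, one application of Cauchy--Schwarz bounds the error of a weighted mean, and termination of the outer loop follows. Third, a Taylor estimate converts gradient error into parameter error. The argument also reduces the inner-loop error term by at least half.
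\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivations}

The generalized method of moments (GMM) \cite{Hansen} estimates a parameter $\theta^\star\in\R^p$ from equations $\E\,g(\theta^\star;Y)=0$ by replacing the expectation with a sample average. A single bad observation can move such an average arbitrarily far. The SGR-GMM estimator of Zhang and Singer \cite{ZS} therefore uses weighted averages of the per-observation gradients, with weights chosen to make a second-moment matrix small in operator norm. It is analyzed in the following standard model.

\begin{model}[Strong $\eps$-contamination]\label{model}
Clean data $y_1,\dots,y_N$ are drawn independently from the law of $Y$. We observe $\check y_1,\dots,\check y_N$, where $\check y_n=y_n$ for all $n$ in a set $\Iin$ of size at least $(1-\eps)N$. This set and the remaining observations may depend arbitrarily on the clean data.
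\end{model}

The main theorem of Zhang and Singer \cite[Theorem 3.33]{ZS} bounds the parameter error of SGR-GMM. Its derivation passes through fifteen intermediate statements and imports the regret theorems for multiplicative weights (MW) and matrix multiplicative weights (MMW). The usual proof of the MMW theorem \cite[Theorem 5.1]{AHK} uses the Golden--Thompson inequality to control a learner who chooses a density matrix \emph{before} seeing the current gain. In SGR the density matrix is chosen \emph{afterwards}. Our proof starts from this observation.

\subsection{Contributions}

We prove the theorem through three intermediate statements. The only tools are the spectral theorem, the Jensen and Cauchy--Schwarz inequalities, and elementary calculus.

\begin{enumerate}
\item \textbf{Theorem \ref{thm:inner}: the inner loop as a telescoping sum.} We bound one scalar from above and below in each round and add over the rounds. This replaces the Gibbs variational principle, the minimax formulation and both imported regret theorems. With $\nu$ the squared diameter of the gradient cloud and $\ell=\log\frac1{1-\eps}$, the optimization error after $T$ rounds improves
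\[
\text{from}\quad 4\nu\Big(\sqrt{\ell/T}+\sqrt{(\log p)/T}\Big)
\quad\text{to}\quad \nu\Big(2\sqrt{\ell/T}+\sqrt{(\log p)/T}\Big).
\]

\item \textbf{Lemma \ref{lem:cert} and Theorem \ref{thm:outer}: mean error without a covariance decomposition.} We compare a weight vector with the same vector conditioned on the inliers. No outlier mean, outlier covariance or centering identity is needed. The usual recursion for the centers then gives the iteration bound of \cite{ZS}.

\item \textbf{Theorem \ref{thm:main}: the full parameter error bound.} We obtain
\[
\norm{\widehat\theta-\theta^\star}\le\frac2{\lambda^\star}\Big(\sum_{k=1}^L a_k\big(\delta_{\mu,k}(\zeta)+\alpha_\eps\sqrt{C_k}\big)+\delta_{\mathrm{opt}}\Big),
\qquad \alpha_\eps=\sqrt{\frac{\eps}{1-2\eps}},
\]
for all $0\le\eps<1/3$ and both choices of $C_k$ in \cite{ZS}. In particular, we prove that the algorithm reaches the explicit value of $C_k$.
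\end{enumerate}

\subsection{Related works}

\paragraph{Robust and classical GMM.}
The algorithm, the theorem, and the division of the analysis into inner loop, outer loop and local identification are due to Zhang and Singer \cite{ZS}. Theirs is the only earlier proof we know. Our last step is the classical linearization of an estimating equation \cite{NM}. It is the estimate behind \cite[Lemma 3.29]{ZS}, applied directly to norms.

\paragraph{Online learning and trace inequalities.}
That a player who sees the current gain is easy to analyze is the ``be-the-leader'' principle \cite{KV}. Abernethy, Lai, Levy and Wang \cite[Section 2.2]{ALLW} use its regularized form to solve games. For density matrices it amounts to the Peierls--Bogoliubov inequality (see \cite{Carlen}), whose classical one-line proof we include. Our estimate for the sample weights is the standard one-step estimate for projected multiplicative updates \cite{HW,AHK}. None of these inequalities is new. Our contribution is to show that they suffice for SGR as it stands.

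\paragraph{Algorithmic robust statistics.}
Bounding the error of a weighted mean by a spectral norm is a basic device of the field \cite{DK}. Lemma \ref{lem:cert} is the inequality of \cite[Lemma 3.21]{ZS}, and the constant $\alpha_\eps$ already appears in the work of Zhu, Jiao and Steinhardt \cite[Section 2.1]{ZJS}. We prove it by the familiar argument that bounded variance makes a mean resilient to conditioning; compare \cite{SCV}. The recursion for the centers is that of \cite{ZS} and goes back to Dalalyan and Minasyan \cite[Section 3]{DM}. Hopkins, Li and Zhang \cite{HLZ} and Oliveira, Rico and Thompson \cite{ORT} analyze related schemes that recenter and compute a top eigenvector at each step. Those schemes have different iterates from SGR.

\subsection{Organization}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} recalls the algorithm and states the results, and Section \ref{sec:concl} concludes. Appendix \ref{app} contains the complete proofs.

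\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\op{\cdot}$ for the operator norm. For $\mathcal I\subseteq[N]=\{1,\dots,N\}$ and $0\le\beta<1$, the capped simplex $\Delta_{\mathcal I,\beta}$ consists of the probability vectors supported on $\mathcal I$ with entries at most $1/((1-\beta)|\mathcal I|)$. We abbreviate
\[
\Delta=\Delta_{[N],\eps},\qquad
\Delta_{\mathrm{in}}=\Delta_{\Iin,\,\eps/(1-\eps)},\qquad
\ell=\log\frac1{1-\eps},\qquad
\alpha_\eps=\sqrt{\frac\eps{1-2\eps}}.
\]
Note that $\alpha_\eps<1$ when $\eps<1/3$. For a cloud $x_1,\dots,x_N\in\R^p$, a probability vector $w$ and a center $c\in\R^p$, put
\[
x(w)=\sum_n w_nx_n,\qquad
S(w;c)=\sum_n w_n(x_n-c)(x_n-c)^\top,\qquad
\gamma(w;c)=\op{S(w;c)}.
\]
Thus $\gamma(w;c)$ is the maximum of $\sum_n w_n\ip{v}{x_n-c}^2$ over unit vectors $v$.

\subsection{Generalized method of moments}

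Let $g=(g_1,\dots,g_L)$ be the moment function, split into blocks by moment order, and let $W\succeq0$ be the weighting matrix. For $\theta\in\Theta\subseteq\R^p$, set
\[
m(\theta)=\E\,g(\theta;Y),\qquad G(\theta)=\nabla m(\theta),\qquad \Psi(\theta)=G(\theta)^\top Wm(\theta).
\]
Each observation $\check y_n$ contributes a gradient $\check g_n^{(k)}(\theta)\in\R^p$ of order $k$. For a clean observation, this gradient has mean $\mu^{(k)}(\theta)$ and covariance $\Sigma^{(k)}(\theta)$. As in \cite[Section 3.3]{ZS}, the order weights $a_k\ge0$ are such that
\begin{equation}\label{eq:score}
\Psi(\theta)=\sum_{k=1}^L a_k\,\mu^{(k)}(\theta).
\end{equation}
For example, take $W=\operatorname{diag}(a_1W_1,\dots,a_LW_L)$ and $\check g_n^{(k)}=G_k^\top W_k\,g_k(\theta;\check y_n)$, where $G_k$ is the $k$-th row block of $G$. For general $W$, take $a_k=1$ and replace $G_k^\top W_k$ by the $k$-th column block of $G^\top W$. The form of the gradients enters the proof only through \eqref{eq:score}.

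\subsection{Elementary inequalities}

We use the scalar bounds
\begin{equation}\label{eq:scalar}
a\log(a/b)\ge a-b\quad(a,b>0),\qquad -\log(1-y)\le y+y^2\quad(0\le y\le\tfrac12).
\end{equation}
For a symmetric matrix $A$ and a unit vector $v$, Jensen's inequality in an eigenbasis of $A$ gives
\begin{equation}\label{eq:jensen}
v^\top e^Av\ge e^{v^\top Av}.
\end{equation}

\section{Analysis of spectral gradient reweighting}\label{sec:main}

We recall the reweighting primitive with uniform restarts, which is the version analyzed in \cite[Remark 3.2]{ZS}. The results of this section are proved in Appendix \ref{app}.

\begin{sgr}[Zhang and Singer]
The input is a cloud $x_1,\dots,x_N\in\R^p$, step sizes $\eta_w,\eta_\rho$, iteration counts $T,s_{\max}$, and a threshold $C_{\mathrm{stop}}$. Let $c_1$ be a geometric median of the cloud. For $s=1,\dots,s_{\max}$:
\begin{enumerate}
\item Set $w^1=(1/N,\dots,1/N)$. For $t=1,\dots,T$, compute
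\begin{gather*}
S_t=S(w^t;c_s),\qquad A_t=\eta_\rho(S_1+\dots+S_t),\qquad \rho_t=e^{A_t}/\Tr e^{A_t},\\
h_n^t=(x_n-c_s)^\top\rho_t(x_n-c_s),\qquad \widetilde w_n^t=w_n^t(1-\eta_wh_n^t),\\
w^{t+1}=\argmin_{w\in\Delta}\sum_n w_n\log(w_n/\widetilde w_n^t).
\end{gather*}
\item Set $\overline w^{[s]}=\frac1T\sum_{t=1}^Tw^t$ and $\gamma_s=\gamma(\overline w^{[s]};c_s)$.
\item If $\gamma_s\le C_{\mathrm{stop}}$, return $\overline w^{[s]}$. Otherwise set $c_{s+1}=x(\overline w^{[s]})$.
\end{enumerate}
\end{sgr}

To cover runs with a fixed budget as well, we let the output be $\overline w^{[s_{\max}]}$ if the test is never passed.

\subsection{Fixed-center bound}

\begin{theorem}[Inner loop]\label{thm:inner}
Let $\nu\ge\max_{i,j}\norm{x_i-x_j}^2$. If $\eta_w,\eta_\rho>0$ and $\eta_w\nu\le1/2$, then for every outer iteration $s$ and every $u\in\Delta$,
\begin{equation}\label{eq:inner}
\gamma_s\le\gamma(u;c_s)+\eta_w\nu^2+\frac{\ell}{\eta_wT}+\frac{\log p}{\eta_\rho T}.
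\end{equation}
For $T\ge4\ell$ and the step sizes $\eta_w=\nu^{-1}\sqrt{\ell/T}$, $\eta_\rho=\nu^{-1}\sqrt{(\log p)/T}$ of \cite{ZS} (arbitrary if $\nu=0$), we have
\begin{equation}\label{eq:gap}
\gamma_s\le\gamma(u;c_s)+\delta_T\qquad\text{for all $s$ and all $u\in\Delta$},
\end{equation}
with $\delta_T=\nu\big(2\sqrt{\ell/T}+\sqrt{(\log p)/T}\big)$.
\end{theorem}

We call any $\delta_T\ge0$ satisfying \eqref{eq:gap} an \emph{admissible gap}. With these step sizes, the larger value used in \cite{ZS},
\begin{equation}\label{eq:ZSgap}
\delta_T=4\nu\Big(\sqrt{\ell/T}+\sqrt{(\log p)/T}\Big),
\end{equation}
is therefore admissible too.

\begin{remark}[Why no matrix regret theorem is needed]
The matrix $\rho_t$ is the gradient of the convex function $\log\Tr e^A$ at $A_t$, the \emph{end} of the step from $A_{t-1}$ to $A_t$. The increment of a convex function is at most its slope at the end of the step. In the usual MMW algorithm the gradient is taken at $A_{t-1}$, so convexity points the wrong way and a second-order estimate is required.
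\end{remark}

\subsection{Convergence of the centers}

\begin{assumption}[Inlier stability]\label{ass:stable}
There are $\mu\in\R^p$, $\Sigma\succeq0$ and $\delta_\mu,\delta_\Sigma\ge0$ such that every $w\in\Delta_{\mathrm{in}}$ satisfies
\[
\norm{x(w)-\mu}\le\delta_\mu,\qquad S(w;\mu)\preceq\Sigma+\delta_\Sigma I.
\]
\end{assumption}

\begin{lemma}[Spectral certificate]\label{lem:cert}
Let $0\le\eps<1/2$, and suppose the first condition of Assumption \ref{ass:stable} holds. Then for all $w\in\Delta$ and $c\in\R^p$,
\[
\norm{x(w)-\mu}\le\delta_\mu+\alpha_\eps\sqrt{\gamma(w;c)}.
\]
\end{lemma}

\begin{theorem}[Outer loop]\label{thm:outer}
Let $0\le\eps<1/3$, suppose Assumption \ref{ass:stable} holds, and let $\delta_T$ be an admissible gap. Put
\[
e_s=\norm{c_s-\mu},\qquad V=\op\Sigma+\delta_\Sigma+\delta_T,\qquad
R_\infty=\frac{(1+\alpha_\eps)\delta_\mu+\alpha_\eps\sqrt V}{1-\alpha_\eps}.
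\]
Given $R>R_\infty$, let $s_\star$ be the least integer $s\ge1$ with $\alpha_\eps^{s-1}(e_1-R_\infty)\le R-R_\infty$, where $0^0=1$. Then every iteration $s\ge s_\star$ that is executed satisfies
\[
\gamma_s\le V+(\delta_\mu+R)^2.
\]
In particular, if $C_{\mathrm{stop}}\ge V+(\delta_\mu+R)^2$ and $s_{\max}\ge s_\star$, the test is passed within $s_\star$ iterations.
\end{theorem}

Here $s_\star=1$ if $e_1\le R$. If $e_1>R$ and $\eps>0$, then
\[
s_\star=1+\left\lceil\frac{\log\big((e_1-R_\infty)/(R-R_\infty)\big)}{\log(1/\alpha_\eps)}\right\rceil,
\]
which is the iteration count of \cite[Theorem 3.25]{ZS}.

\subsection{Local finite-sample GMM bound}

Let $\widehat w^{(k)}(\theta)$ be the output of Algorithm SGR on the cloud $x_n=\check g_n^{(k)}(\theta)$, with threshold $C_{\mathrm{stop},k}$. The estimator SGR-GMM runs a numerical optimizer on the reweighted gradient
\[
\widehat\Psi(\theta)=\sum_{k=1}^La_k\sum_{n=1}^N\widehat w_n^{(k)}(\theta)\,\check g_n^{(k)}(\theta).
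\]
The next three hypotheses are those of \cite[Assumptions 3.27, 3.30 and 3.32]{ZS}.

\begin{assumption}[Local identification]\label{ass:ident}
The closed ball $\cB_0$ of radius $r_0>0$ about $\theta^\star$ lies in $\Theta$, and $m(\theta^\star)=0$. On $\cB_0$, the map $m$ is continuously differentiable and $G$ is $L_G$-Lipschitz in operator norm. With $G^\star=G(\theta^\star)$ and $H^\star=(G^\star)^\top WG^\star$, we have $\lambda^\star=\lambda_{\min}(H^\star)>0$ and
\begin{equation}\label{eq:radius}
\op W L_Gr_0\Big(\tfrac32\op{G^\star}+\tfrac12L_Gr_0\Big)\le\frac{\lambda^\star}2.
\end{equation}
\end{assumption}

\begin{assumption}[Stability with high probability]\label{ass:prob}
With probability at least $1-\zeta$, simultaneously for all $k\in[L]$ and $\theta\in\cB_0$, the cloud $x_n=\check g_n^{(k)}(\theta)$ satisfies Assumption \ref{ass:stable} with parameters $\mu^{(k)}(\theta)$, $\Sigma^{(k)}(\theta)$, $\delta_{\mu,k}(\zeta)$ and $\delta_{\Sigma,k}(\zeta)$.
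\end{assumption}

\begin{assumption}[Optimizer]\label{ass:opt}
The estimate $\widehat\theta$ lies in $\cB_0$ and satisfies $\norm{\widehat\Psi(\widehat\theta)}\le\delta_{\mathrm{opt}}$.
\end{assumption}

\begin{theorem}[{Parameter error; \cite[Theorem 3.33]{ZS}}]\label{thm:main}
Let $0\le\eps<1/3$ and $\zeta\in(0,1)$. Under Model \ref{model} and Assumptions \ref{ass:ident}--\ref{ass:opt}, with probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
\norm{\widehat\theta-\theta^\star}\le\frac2{\lambda^\star}\Big(\sum_{k=1}^La_k\big(\delta_{\mu,k}(\zeta)+\alpha_\eps\sqrt{C_k}\big)+\delta_{\mathrm{opt}}\Big).
\end{equation}
For each $k$, the constant $C_k$ may be chosen in either of two ways.
\begin{enumerate}
\item[(i)] \emph{Prescribed certificate:} $C_k=C_{\mathrm{stop},k}$, when the weights $\widehat w^{(k)}(\widehat\theta)$ are returned by the stopping test.
\item[(ii)] \emph{Certificate produced by the iteration:}
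\[
C_k=\sup_{\theta\in\cB_0}\op{\Sigma^{(k)}(\theta)}+\delta_{\Sigma,k}(\zeta)+\big(\delta_{\mu,k}(\zeta)+R_k\big)^2+\delta_{T,k}.
\]
Here $\delta_{T,k}$ is an admissible gap for the $k$-th cloud at $\widehat\theta$, such as \eqref{eq:ZSgap}. The radius $R_k>R_\infty$ and the budget $s_{\max}\ge s_\star$ are as in Theorem \ref{thm:outer} for that cloud, and $C_{\mathrm{stop},k}\le C_k$. If $C_{\mathrm{stop},k}=C_k$, the stopping test is passed.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
In \cite{ZS}, the conditions on the step sizes, the radius and the budget for case (ii) are given in Theorems 3.14 and 3.25 and enter through Corollary 3.31. We have written them out. Our proof of case (i) uses neither Theorem \ref{thm:inner} nor Theorem \ref{thm:outer}. That case thus holds for all $\eps<1/2$, for warm starts, and without the second stability condition.
\end{remark}

\section{Conclusions}\label{sec:concl}

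The error bound for SGR-GMM rests on two facts. Any capped weights with a small second moment give a small parameter error, by Cauchy--Schwarz and Taylor's formula. Algorithm SGR finds such weights, by a telescoping sum and a linear recursion. Because the density matrix includes the current round, the only matrix-exponential inequality needed is \eqref{eq:jensen}. As in \cite{ZS}, the result is local: that the optimizer ends in $\cB_0$ is a hypothesis.

\begin{thebibliography}{99}

\bibitem{ALLW} J.~Abernethy, K.~A. Lai, K.~Y. Levy, and J.-K. Wang. Faster rates for convex-concave games. In \emph{Conference on Learning Theory}, 2018. arXiv:1805.06792.

\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory Comput.}, 8:121--164, 2012.

\bibitem{Carlen} E.~A. Carlen. Trace inequalities and quantum entropy: an introductory course. In \emph{Entropy and the Quantum}, Contemp. Math. 529, pages 73--140. AMS, 2010.

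\bibitem{DM} A.~S. Dalalyan and A.~Minasyan. All-in-one robust estimator of the Gaussian mean. \emph{Ann. Statist.}, 50(2), 2022. arXiv:2002.01432.

\bibitem{DK} I.~Diakonikolas and D.~M. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

\bibitem{Hansen} L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica}, 50(4):1029--1054, 1982.

\bibitem{HW} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{J. Mach. Learn. Res.}, 1:281--309, 2001.

\bibitem{HLZ} S.~B. Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. In \emph{Advances in Neural Information Processing Systems} 33, 2020. arXiv:2007.15839.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71(3):291--307, 2005.

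\bibitem{NM} W.~K. Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier, 1994.

\bibitem{ORT} R.~I. Oliveira, Z.~F. Rico, and P.~Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

\bibitem{SCV} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In \emph{Innovations in Theoretical Computer Science}, 2018.

\bibitem{ZS} L.~Zhang and A.~Singer. Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718, 2026.

\bibitem{ZJS} B.~Zhu, J.~Jiao, and J.~Steinhardt. Robust estimation via generalized quasi-gradients. \emph{Inf. Inference}, 11(2):581--636, 2022. arXiv:2005.14073.

\end{thebibliography}

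\appendix

\section{Proofs}\label{app}

\subsection{Proof of the fixed-center bound}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
Every center lies in the convex hull of the cloud. For $c_1$ this holds because projecting an outside point onto the hull shortens its distance to every $x_n$. Hence $0\le h_n^t\le\norm{x_n-c_s}^2\le\nu$.

Put $Z_0=p$, $Z_t=\Tr e^{A_t}$ and $P_t=\Tr(\rho_tS_t)=\sum_nw_n^th_n^t$. We claim that
\begin{equation}\label{eq:step}
\frac1{\eta_\rho}\log\frac{Z_t}{Z_{t-1}}\ \le\ P_t\ \le\ \gamma(u;c_s)+\eta_w\nu^2+\frac1{\eta_w}\sum_nu_n\log\frac{w_n^{t+1}}{w_n^t}.
\end{equation}

For the left inequality, write $\rho_t=\sum_i\pi_iv_iv_i^\top$ in an orthonormal eigenbasis of $A_t$, so that $\pi_i=e^{v_i^\top A_tv_i}/Z_t$. Since $Z_{t-1}=\Tr e^{A_t-\eta_\rho S_t}$, inequality \eqref{eq:jensen} and then Jensen's inequality give
\[
Z_{t-1}\ge\sum_ie^{v_i^\top(A_t-\eta_\rho S_t)v_i}=Z_t\sum_i\pi_ie^{-\eta_\rho v_i^\top S_tv_i}\ge Z_te^{-\eta_\rho P_t}.
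\]

For the right inequality, note that all weights are positive, by induction on $t$: at a point of $\Delta$ with a zero entry, the objective defining $w^{t+1}$ has slope $-\infty$ towards the uniform vector. At the minimizer $w^{t+1}$, the slope towards $u$ is nonnegative. This and \eqref{eq:scalar} give
\[
\sum_nu_n\log\frac{w_n^{t+1}}{\widetilde w_n^t}\ge\sum_nw_n^{t+1}\log\frac{w_n^{t+1}}{\widetilde w_n^t}\ge\sum_n\big(w_n^{t+1}-\widetilde w_n^t\big)=\eta_wP_t.
\]
The claim follows, because $\log(w_n^t/\widetilde w_n^t)\le\eta_wh_n^t+\eta_w^2\nu^2$ by \eqref{eq:scalar}, and $\sum_nu_nh_n^t=\Tr(\rho_tS(u;c_s))\le\gamma(u;c_s)$.

Now sum \eqref{eq:step} over $t=1,\dots,T$. Both ends telescope. Since $A_T=\eta_\rho T\,S(\overline w^{[s]};c_s)$, we have $\log Z_T\ge\eta_\rho T\gamma_s$, and the cap gives $\log(w_n^{T+1}/w_n^1)\le\ell$. Therefore
\[
T\gamma_s-\frac{\log p}{\eta_\rho}\le T\gamma(u;c_s)+T\eta_w\nu^2+\frac\ell{\eta_w},
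\]
which is \eqref{eq:inner}. Substituting the step sizes gives \eqref{eq:gap}, apart from the degenerate cases. If $\eps=0$ or $\nu=0$, then $\gamma(\cdot\,;c_s)$ is constant on $\Delta$ and \eqref{eq:gap} is trivial. If $p=1$, then $\rho_t=1$ whatever $\eta_\rho$ is, so \eqref{eq:inner} holds without its last term.
\end{proof}

\subsection{Proofs for the convergence of the centers}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Let $M=|\Iin|$, $\tau=\sum_{n\in\Iin}w_n$ and $\kappa=1-\frac\eps{1-\eps}>0$. The cap on the $N-M$ outlier weights and the bound $M\ge(1-\eps)N$ give
\begin{equation}\label{eq:mass}
(1-\eps)N\tau\ge(1-\eps)N-(N-M)=M-\eps N\ge\kappa M.
\end{equation}
In particular $\tau\ge\kappa$. Let $w'_n=w_n\mathbf 1_{\{n\in\Iin\}}/\tau$. By \eqref{eq:mass}, $w'_n\le1/(\kappa M)$, so $w'\in\Delta_{\mathrm{in}}$ and $\norm{x(w')-\mu}\le\delta_\mu$.

Under $w$, the numbers $b_n=\mathbf 1_{\{n\in\Iin\}}/\tau-1$ have mean zero and variance $1/\tau-1\le1/\kappa-1=\alpha_\eps^2$. So for every unit vector $v$, Cauchy--Schwarz gives
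\[
\ip v{x(w')-x(w)}=\sum_nw_nb_n\ip v{x_n-c}\le\alpha_\eps\sqrt{\gamma(w;c)}.
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:outer}]
The uniform distribution $u$ on $\Iin$ lies in both $\Delta$ and $\Delta_{\mathrm{in}}$. For a unit vector $v$, expanding the square about $\mu$ and using stability gives
\[
\sum_nu_n\ip v{x_n-c_s}^2\le\op\Sigma+\delta_\Sigma+2\delta_\mu e_s+e_s^2.
\]
By \eqref{eq:gap}, therefore,
\begin{equation}\label{eq:gammas}
\gamma_s\le V+(\delta_\mu+e_s)^2.
\end{equation}
Lemma \ref{lem:cert} now yields
\[
e_{s+1}\le\delta_\mu+\alpha_\eps\big(\sqrt V+\delta_\mu+e_s\big)=R_\infty+\alpha_\eps(e_s-R_\infty).
\]
Hence $e_s-R_\infty\le\alpha_\eps^{s-1}(e_1-R_\infty)$, and $e_s\le R$ for $s\ge s_\star$. Insert this in \eqref{eq:gammas}.
\end{proof}

\subsection{Proof of the local finite-sample GMM bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
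Work on the event of Assumption \ref{ass:prob}. It is uniform in $\theta$, so each of the $L$ clouds at $\widehat\theta$ is stable. For each $k$, the returned weights satisfy $\gamma(\widehat w^{(k)}(\widehat\theta);c_s)\le C_k$, where $s$ is the last iteration executed. This follows from the stopping test if it was passed, and otherwise, in case (ii), from Theorem \ref{thm:outer} with $s=s_{\max}$. That theorem also gives the last assertion of (ii). By \eqref{eq:score}, Lemma \ref{lem:cert} and Assumption \ref{ass:opt},
\begin{equation}\label{eq:upper}
\norm{\Psi(\widehat\theta)}\le\norm{\Psi(\widehat\theta)-\widehat\Psi(\widehat\theta)}+\delta_{\mathrm{opt}}
\le\sum_{k=1}^La_k\big(\delta_{\mu,k}(\zeta)+\alpha_\eps\sqrt{C_k}\big)+\delta_{\mathrm{opt}}.
\end{equation}

Put $D=\widehat\theta-\theta^\star$, $r=\norm D\le r_0$ and $\widehat G=G(\widehat\theta)$. The Lipschitz condition gives $\op{\widehat G-G^\star}\le L_Gr$. Integrating it along the segment from $\theta^\star$ to $\widehat\theta$ gives $\norm{m(\widehat\theta)-G^\star D}\le L_Gr^2/2$. Hence the vector
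\[
\Psi(\widehat\theta)-H^\star D=\widehat G^\top W\big(m(\widehat\theta)-G^\star D\big)+(\widehat G-G^\star)^\top WG^\star D
\]
has norm at most $\op WL_Gr^2\big(\frac32\op{G^\star}+\frac12L_Gr\big)$, which is at most $\lambda^\star r/2$ by \eqref{eq:radius}. Since $\norm{H^\star D}\ge\lambda^\star r$, we get $\norm{\Psi(\widehat\theta)}\ge\lambda^\star r/2$. Together with \eqref{eq:upper}, this is \eqref{eq:main}.
\end{proof}

\end{document}
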